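# A MEAN VALUE THEOREM AND RIGIDITY FOR SUBDIFFERENTIABLE SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which set-valued maps between normed spaces have Fréchet subgradients at all points. A two-sided mean value theorem shows that the closed epigraphical values of such a map, if it is continuous, are translates of one another up to an arbitrarily small error. They are exact translates in finite dimensions and, for cone-bounded values in a Banach space, exactness characterizes the normality of the ordering cone. We then draw consequences for set optimization problems and their ideal solutions.

## 1 Introduction

This work concerns the existence of the subgradients attached to a set-valued map $F$ by Durea and Strugariu [5], for which Durea and Florea [3] developed a calculus and a limiting version. These subgradients are linear operators that compare the entire sets $F(x)+K$, where $K$ is the ordering cone. The calculus leaves aside a natural question: which maps have subgradients at all points, or at almost all of them? One class is immediate. Adding a fixed set does not destroy subgradients (compare [4, Proposition 3.10]), so $f(\cdot)+C$ is subdifferentiable wherever the vector function $f$ is. We show that there is essentially no other class. For instance, if the output space is finite dimensional and $F$ is Hausdorff continuous and Fréchet subdifferentiable on a connected open set, then
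$$\operatorname{cl}(F(x)+K)=f(x)+C$$
for one set $C$ and one function $f$. The values need not be convex or bounded, and the subgradients may depend on the point in an arbitrary way.

For Lipschitz maps with convex values in finite dimensions, one can guess this by integrating the scalarizations in [3, Proposition 3.1]. That argument sees only closed convex hulls. We rely instead on the fact that a subgradient controls the map on both sides of a point. Consequently, along an equally spaced chain of points, a single Riemann sum yields both of the inclusions that define the Hausdorff distance.

Let us mention the other related work known to us. In the language of Pang [10], a Fréchet subgradient is a linear operator $T$ for which $F+K$ is outer $T$-differentiable, and Section 8 of that paper studies the passage from outer to strict differentiability. Existence results for other subgradients of set-valued maps were given by Hernández and Rodríguez-Marín [8] and by Hamel and Schrage [7]. In [7] the dual objects are pairs of functionals rather than operators. Daniilidis and Quincampoix [2] extend Rademacher's theorem in terms of the graphical derivative, which is a different notion. We have not found the mean value theorem or the rigidity phenomenon below in the literature.

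The second section gathers definitions and gives conditions under which a limit of translates of a set is again a translate.

The third section contains the main results. We start with convex maps, for which a dense set of points of subdifferentiability, in the Fréchet or the limiting sense, already forces rigidity (Theorem 3.3). Next, we prove the mean value theorem in arbitrary normed spaces (Theorem 3.5), deduce rigidity for general maps (Theorem 3.7), and obtain the characterization of normal cones (Theorem 3.9). Finally, for Lipschitz maps with $K$-bounded values in finite dimensions, we identify the domain of the Fréchet subdifferential up to a null set (Theorem 3.10). The last section applies these results to set optimization.

Our notation is as follows. The spaces $X,Y$ are real normed spaces, $B(X,Y)$ is the space of bounded linear operators, and $B(x,r)$ is an open ball. For nonempty $A,B\subset Y$ we put
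$$e(A,B)=\sup_{a\in A}d(a,B),\qquad h(A,B)=\max\{e(A,B),e(B,A)\},\qquad \rho(A,B)=\inf_{y\in Y}h(A,B+y).$$
These are the excess, the Hausdorff distance, and the Hausdorff distance modulo translations (see, e.g., [9]). They may be infinite. All three satisfy the triangle inequality and are unchanged by taking closures or by translating both sets by the same vector. Also, $h(A+y,A)\le\|y\|$.

## 2 Preliminaries

Throughout, $K\subset Y$ is a pointed closed convex cone, possibly $\{0\}$, with positive dual cone $K^+$. The set $U\subset X$ is nonempty and open, and $F:U\rightrightarrows Y$ has nonempty values. We write
$$E(x)=E_F(x)=\operatorname{cl}(F(x)+K).$$
For $\varepsilon=0$, the first notion below comes from [5]. The second comes from [3].

**Definition 2.1** Let $x\in U$ and $\varepsilon\ge0$.

(i) The set $\widehat\partial_\varepsilon F(x)$ consists of all $T\in B(X,Y)$ such that
$$\limsup_{u\to x}\frac{e\big(E(u),E(x)+T(u-x)\big)}{\|u-x\|}\le\varepsilon .$$
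The Fréchet subdifferential is $\widehat\partial F(x)=\widehat\partial_0F(x)$. The upper subdifferential $\widehat\partial^+F(x)$ is obtained from it by interchanging the arguments of $e$.

(ii) If $X$ is a Banach space, the limiting subdifferential $\partial F(x)$ consists of the pointwise limits of sequences $T_n\in\widehat\partial F(x_n)$, where $x_n\to x$ and $e(E(x_n),E(x))\to0$.

Writing $\operatorname{dom}$ for the set where a subdifferential is nonempty, we have
$$\operatorname{dom}\widehat\partial F\subset\operatorname{dom}\partial F\subset\operatorname{cl}\operatorname{dom}\widehat\partial F. \tag{2.1}$$

**Definition 2.2** The map $F$ is $h$-continuous ($h$-Lipschitz) if $E$ is continuous (Lipschitz) with respect to $h$. It is *rigid* if there are $C\subset Y$ and $f:U\to Y$ such that $E(x)=f(x)+C$ for all $x\in U$.

A nonempty set $A\subset Y$ is $K$-bounded if $e(A,K)<\infty$, and $K$-closed if $A+K$ is closed. It is $K$-sequentially compact if for each $(a_n)\subset A$ there is $(k_n)\subset K$ such that a subsequence of $(a_n-k_n)$ converges to a point of $A$. Such a set is $K$-bounded and $K$-closed (see [3, Section 3]). A point $a\in A$ is minimal if $A\cap(a-K)=\{a\}$.

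**Remark 2.3** The $K$-Lipschitz maps of [3] are clearly locally $h$-Lipschitz. Also, an upper and lower continuous map with $K$-sequentially compact values is $h$-continuous. Indeed, let $u_n\to x$. Upper continuity gives $e(E(u_n),E(x))\to0$. For any $(a_n)\subset F(x)$, along a subsequence on which $a_n-k_n\to a\in F(x)$, lower continuity gives
$$d(a_n,E(u_n))\le\|a_n-k_n-a\|+d(a,F(u_n))\to0.$$
Hence $e(E(x),E(u_n))\to0$ as well.

The function $d(\cdot,K)$ is sublinear, so
$$|y|_K=\max\{d(y,K),d(-y,K)\}$$
is a norm on $Y$, and $|y|_K\le\|y\|$. The cone $K$ is normal if there is $\alpha>0$ such that $\|z\|\le\alpha\|y\|$ whenever $z,\,y-z\in K$. The first item below is a form of the conic cancellation law (compare [3, Lemma 3.3] and [4, Section 3]), and the second is standard.

**Lemma 2.4** (i) If $C=C+K$ is nonempty and $K$-bounded, then $e(C+y,C)=d(y,K)$ and $h(C+y,C)=|y|_K$ for all $y\in Y$.

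(ii) The cone $K$ is normal if and only if $|\cdot|_K$ is equivalent to $\|\cdot\|$.

**Proof.** (i) Since $c+K\subset C$ for $c\in C$, we have $e(C+y,C)\le d(y,K)$. Conversely, for fixed $c\in C$ and every $n\ge1$,
$$n\,d(y,K)\le\|c\|+d(c+ny,K)\le\|c\|+n\,e(C+y,C)+e(C,K).$$
Divide by $n$ and let $n\to\infty$. The formula for $h$ follows.

(ii) If $z,\,y-z\in K$, then $|z|_K\le\|y\|$, so equivalence of the norms implies normality. Conversely, if $|y|_K<r$, there are $p,q\in B(0,r)$ with $y-p,\,q-y\in K$. Normality gives $\|y-p\|\le\alpha\|q-p\|$, whence $\|y\|\le(1+2\alpha)r$. $\square$

We shall use the following two alternative hypotheses.

- **(H1)** $Y$ is a Banach space, $K$ is normal, and the values of $F$ are $K$-bounded.
- **(H2)** The values of $F$ are $K$-sequentially compact, and one of them has a minimal point.

By Zorn's lemma, (H2) holds for every compact-valued map, whatever $Y$ and $K$ are.

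**Proposition 2.5** Suppose that $\rho(E(x),E(u))=0$ for all $x,u\in U$. If (H1) or (H2) holds, then $F$ is rigid.

**Proof.** Fix $x_0\in U$, chosen under (H2) so that $F(x_0)$ has a minimal point $a$. Let $x\in U$ and take $(y_n)$ with $h(E(x),E(x_0)+y_n)\to0$. By Lemma 2.4 (i), $(y_n)$ is Cauchy for $|\cdot|_K$, and if a subsequence converges to $y$ in this norm, then $E(x)=E(x_0)+y$. Under (H1), convergence follows from Lemma 2.4 (ii).

Assume (H2). There are $b_n\in F(x)$ with $d(a+y_n-b_n,K)\to0$. Along a subsequence, $d(b_n-b,K)\to0$ for some $b\in F(x)$, and hence
$$d(a+y_n-b,K)\to0.$$
The same argument, starting from $d(b-y_n,E(x_0))\to0$, gives $a'\in F(x_0)$ and a further subsequence along which
$$d(b-y_n-a',K)\to0.$$
Adding the two relations, we get $a-a'\in K$, so $a'=a$. Together they now say that $|y_n-(b-a)|_K\to0$ along that subsequence. $\square$

## 3 Mean value theorem and rigidity

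Everything in this section rests on the following observation about chains of sets.

**Lemma 3.1** Let $m\ge2$ and $\beta\ge0$. Suppose that nonempty sets $A_0,\dots,A_m\subset Y$ and vectors $w_1,\dots,w_{m-1}\in Y$ satisfy
$$e(A_{i+1},A_i+w_i)\le\beta,\qquad e(A_{i-1},A_i-w_i)\le\beta\qquad(1\le i\le m-1).$$
Then, for $y=w_1+\dots+w_{m-1}$,
$$h(A_m,A_0+y)\le(m-1)\beta+\max\{e(A_1,A_0),\,e(A_{m-1},A_m)\}.$$

**Proof.** By the triangle inequality and translation invariance, the two families of inequalities give, respectively,
$$e(A_m,A_1+y)\le(m-1)\beta,\qquad e(A_0+y,A_{m-1})\le(m-1)\beta .$$
One more application of the triangle inequality to each gives the conclusion. $\square$

We begin with the convex case. For convex $U$, the map $F$ is upper $K$-convex if
$$(1-\lambda)F(x)+\lambda F(u)\subset F((1-\lambda)x+\lambda u)+K\qquad(x,u\in U,\ 0<\lambda<1).$$
Then $E$ has a convex graph, and in particular convex values. The next statement is the version with closures of [3, Proposition 3.5]. In this form it needs no compactness.

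**Proposition 3.2** Let $U$ be convex and $F$ be upper $K$-convex. Then $T\in B(X,Y)$ belongs to $\widehat\partial F(x)$ if and only if $E(u)\subset E(x)+T(u-x)$ for all $u\in U$.

**Proof.** Only the necessity needs a proof. Let $T\in\widehat\partial F(x)$, $z\in E(u)$ and $v=u-x$, and suppose that $z-Tv\notin E(x)$. There is $y^*\in Y^*$ of norm one with
$$y^*(z-Tv)<\gamma:=\inf y^*(E(x)).$$
Since $(1-\lambda)E(x)+\lambda z\subset E(x+\lambda v)$ for $0<\lambda<1$, we have
$$(1-\lambda)\gamma+\lambda y^*(z)\ge\gamma+\lambda y^*(Tv)-e\big(E(x+\lambda v),E(x)+\lambda Tv\big).$$
Subtracting $\gamma$, dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $y^*(z-Tv)\ge\gamma$, a contradiction. $\square$

**Theorem 3.3** Let $U$ be convex and $F$ be upper $K$-convex and $h$-continuous. Suppose that $\operatorname{dom}\widehat\partial F$ is dense in $U$ (for Banach $X$, it is equivalent that $\operatorname{dom}\partial F$ be dense). Then $\rho(E(a),E(b))=0$ for all $a,b\in U$.

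If, moreover, (H1) or (H2) holds, then $E=f+C$, where $C$ is closed and convex and $f$ is a $K$-convex function. Conversely, if $X,Y$ are finite dimensional and $E$ has this form, then $\operatorname{dom}\widehat\partial F=U$.

**Proof.** The equivalence in parentheses follows from (2.1). Fix $m\ge2$ and $\beta>0$, and put $v=(b-a)/m$ and $z_i=a+iv$. For $1\le i\le m-1$, choose $x_i\in\operatorname{dom}\widehat\partial F$ so close to $z_i$ that
$$x_i+jv\in U,\qquad h(E(x_i+jv),E(z_{i+j}))\le\beta/2\qquad(j=-1,0,1).$$
Take $T_i\in\widehat\partial F(x_i)$. By Proposition 3.2, $e(E(z_{i\pm1}),E(z_i)\pm T_iv)\le\beta$. Lemma 3.1 gives
$$\rho(E(b),E(a))\le(m-1)\beta+\max\{e(E(a+v),E(a)),\,e(E(b-v),E(b))\}.$$
Letting first $\beta\to0$ and then $m\to\infty$ proves the first assertion.

Under (H1) or (H2), Proposition 2.5 gives $E=f+C$, where $C$ is a value of $E$. The convexity of the graph of $E$ yields
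$$(1-\lambda)f(x)+\lambda f(u)+C\subset f((1-\lambda)x+\lambda u)+C,$$
so $f$ is $K$-convex by Lemma 2.4 (i).

For the converse, $y^*\circ f$ is convex for each $y^*\in K^+$, and $K^+$ spans $Y^*$. Hence $f$ is locally Lipschitz. Given $x\in U$, take points of differentiability $x_n\to x$ such that $f'(x_n)$ converges to some $T$. Passing to the limit in $f(u)-f(x_n)-f'(x_n)(u-x_n)\in K$, we obtain $E(u)\subset E(x)+T(u-x)$ for all $u\in U$. $\square$

Without convexity, the radius on which a subgradient is effective varies from point to point, and suitable chains exist only inside certain subsets of a segment. The next lemma deals with this difficulty. Its first two steps adapt classical devices for Dini derivatives, going back to Zygmund and Denjoy (see [12]).

**Lemma 3.4** Let $(A_t)_{t\in[0,1]}$ be nonempty subsets of $Y$ and let $N\subset[0,1]$. Assume that either $N$ is countable and $t\mapsto A_t$ is continuous for $h$, or $N$ is Lebesgue null and $t\mapsto A_t$ is Lipschitz for $h$. Let $Q\subset Y$ be convex and $c\ge0$, and suppose that for each $t\notin N$ there is $v_t\in Q$ with
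$$\limsup_{s\to t}\frac{e(A_s,A_t+(s-t)v_t)}{|s-t|}\le c. \tag{3.1}$$
Let $r>0$ and let $\varphi:[0,1]\to\mathbb R$ satisfy
$$\varphi(t)-\varphi(s)\le h(A_t,A_s+(t-s)q)\quad\text{whenever } s<t,\ q\in Q,\ (t-s)\|q\|\le r. \tag{3.2}$$
Then $\varphi(1)-\varphi(0)\le c$.

**Proof.** Suppose that $\varphi(1)-\varphi(0)>c+2\eta$ for some $\eta>0$, and put $\psi(t)=\varphi(t)-(c+2\eta)t$. Fix $q_0\in Q$. By (3.2),
$$\psi(t)-\psi(s)\le h(A_t,A_s)+(t-s)\|q_0\|\quad\text{if } s<t \text{ and } (t-s)\|q_0\|\le r. \tag{3.3}$$
In particular, $\psi(t)\le\liminf_{s\uparrow t}\psi(s)$ for $t>0$, and $\limsup_{t\downarrow s}\psi(t)\le\psi(s)$ for $s<1$.

*Step 1: a set on which $\psi$ increases.* For $\lambda$ in the nonempty interval $J=(\psi(0),\psi(1))$, put
$$\tau(\lambda)=\sup\{t\in[0,1]\mid\psi(t)\le\lambda\}.$$
The first semicontinuity property gives $\psi(\tau(\lambda))\le\lambda$, so $\tau(\lambda)<1$. The second then gives $\psi(\tau(\lambda))=\lambda$. Thus the nondecreasing function $\tau$ is strictly increasing. For $W=\tau(J)$ we obtain $\psi(W)=J$, and $\psi$ is strictly increasing on $W$, that is,
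$$\varphi(t)-\varphi(s)>(c+2\eta)(t-s)\qquad(s,t\in W,\ s<t). \tag{3.4}$$

*Step 2: a non-null subset of $W$ with uniform estimates.* The set $\psi(W\cap N)$ is null. This is clear if $N$ is countable. In the other case, (3.3) and monotonicity show that $\psi|_W$ is locally Lipschitz.

For each positive integer $M\ge\|q_0\|$, consider the set of $t\notin N$ such that $\|v_t\|\le M$ and
$$e(A_s,A_t+(s-t)v_t)\le(c+\eta)|s-t| \tag{3.5}$$
for all $s\in[0,1]$ with $|s-t|\le1/M$. Split this set into finitely many pieces of diameter at most $\min\{1,r\}/M$. By (3.1), the countably many pieces so obtained cover $[0,1]\setminus N$. On such a piece $P$, with $L=M+c+\eta$, we have
$$h(A_s,A_t)\le L|s-t|\qquad(s,t\in P). \tag{3.6}$$
By (3.3), (3.6) and monotonicity, $\psi$ is Lipschitz on $P\cap W$. If all the sets $P\cap W$ were null, then $J=\psi(W)$ would be null. Hence some $S=P\cap W$ has positive outer measure. We keep the corresponding $M$ and $L$.

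*Step 3: an almost equally spaced chain in $S$.* Choose $m\ge2$ with $6L/(m-1)\le\eta$, and let $t_*$ be a Lebesgue density point of $\operatorname{cl}S$. For small $\delta>0$, each open interval with center $t_*+i\delta$ and radius $\delta/(2m)$, $0\le i\le m$, meets $\operatorname{cl}S$. It therefore contains a point $t_i\in S$.

Put $\ell=t_m-t_0$ and $\kappa=\ell/(m-1)$. From $|t_{i+1}-t_i-\delta|<\delta/m$ and $|\ell-m\delta|<\delta/m$ we get $0\le\kappa-\delta\le3\delta/m$, and then
$$|t_{i+1}-t_i-\kappa|\le4\kappa/m,\qquad 0<t_{i+1}-t_i\le2\kappa .$$
By (3.5), for $1\le i\le m-1$,
$$e(A_{t_{i\pm1}},A_{t_i}\pm\kappa v_{t_i})\le(c+\eta)\Big(\kappa+\frac{4\kappa}m\Big)+\frac{4M\kappa}m=(c+\eta)\kappa+\frac{4L\kappa}m .$$
The vector $q=\frac1{m-1}\sum_{i=1}^{m-1}v_{t_i}$ belongs to $Q$, and $\ell\|q\|\le M\operatorname{diam}P\le r$. Therefore (3.2), Lemma 3.1 and (3.6) give
$$\varphi(t_m)-\varphi(t_0)\le h(A_{t_m},A_{t_0}+\ell q)\le\Big(c+\eta+\frac{4L}m+\frac{2L}{m-1}\Big)\ell\le(c+2\eta)\ell .$$
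This contradicts (3.4). $\square$

We can now state the mean value theorem. Its hypothesis is a one-sided estimate at each point, whereas its conclusion gives two approximate inclusions with the same vector. No measurability or boundedness of the chosen subgradients is required.

**Theorem 3.5** Let $[a,b]\subset U$, $x_t=a+t(b-a)$, $\varepsilon\ge0$ and $N\subset[0,1]$. Suppose that either $N$ is countable and $F$ is $h$-continuous on $[a,b]$, or $N$ is null and $F$ is $h$-Lipschitz on $[a,b]$. Let $T_t\in\widehat\partial_\varepsilon F(x_t)$ for each $t\in[0,1]\setminus N$, and put
$$Q=\operatorname{conv}\{T_t(b-a)\mid t\in[0,1]\setminus N\}.$$
Then
$$\inf_{q\in Q}h\big(E(b),E(a)+q\big)\le\varepsilon\|b-a\|. \tag{3.7}$$

**Proof.** Put $A_t=E(x_t)$, $v_t=T_t(b-a)$ and $c=\varepsilon\|b-a\|$, so that (3.1) holds. Define
$$\varphi(t)=\inf_{p\in Q}h(A_t,A_0+tp).$$
By continuity and the connectedness of $[0,1]$, all distances $h(A_t,A_0)$ are finite. Thus $\varphi$ is finite, and $\varphi(0)=0$. For $s<t$ and $p,q\in Q$ we have $sp+(t-s)q\in tQ$, so
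$$\varphi(t)\le h(A_t,A_s+(t-s)q)+h(A_s,A_0+sp).$$
Taking the infimum over $p$ gives (3.2) for any $r$. Lemma 3.4 yields $\varphi(1)\le c$. $\square$

A first consequence is that one value and one selection of the subdifferential determine the map $E$.

**Corollary 3.6** Let $U$ be connected and $F,G:U\rightrightarrows Y$ be $h$-continuous. If $\widehat\partial F(x)\cap\widehat\partial G(x)\ne\emptyset$ outside a countable set, then $h(E_F(x),E_G(x))$ does not depend on $x$. In particular, if $E_F$ and $E_G$ agree at one point, they agree on $U$.

**Proof.** Let $[a,b]\subset U$ with $a\ne b$. Equip $Y\times Y$ with the maximum norm and the cone $K\times K$, and apply Theorem 3.5 to $x\mapsto F(x)\times G(x)$ with subgradients of the form $(T,T)$. For each $\eta>0$ we get a single $q\in Y$ such that both $h(E_F(b),E_F(a)+q)$ and $h(E_G(b),E_G(a)+q)$ are at most $\eta$. Hence $h(E_F(b),E_G(b))\le h(E_F(a),E_G(a))$. By symmetry this distance is locally constant, and so it is constant. $\square$

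We come to the answer to our question. Notice that its finite dimensional case puts no restriction on the values.

**Theorem 3.7** Let $U$ be connected, let $F$ be $h$-continuous, and put $\Sigma=U\setminus\operatorname{dom}\widehat\partial F$. Assume one of the following:

(a) $\Sigma$ is countable;

(b) $X=\mathbb R^n$ and $\Sigma$ has $\sigma$-finite $(n-1)$-dimensional Hausdorff measure;

(c) $X=\mathbb R^n$, $\Sigma$ is Lebesgue null and $F$ is locally $h$-Lipschitz.

Then $\rho(E(a),E(b))=0$ for all $a,b\in U$. If, in addition, $Y$ is finite dimensional, or (H1) holds, or (H2) holds, then $F$ is rigid.

**Proof.** Call a segment in $U$ admissible if it meets $\Sigma$ in a countable set or, in case (c), in a set of length zero. In case (a) all segments in $U$ are admissible.

In the other two cases, fix a point of $U$. For almost every direction, all segments in $U$ issuing from this point in that direction are admissible. In case (c) this follows by using polar coordinates. In case (b) we use the fact that, for a Lipschitz map from a set of finite $\mathcal H^{n-1}$-measure into the unit sphere, $\mathcal H^{n-1}$-almost every fiber is finite (Eilenberg's inequality, [6, 2.10.25]). We apply it to the radial projection, on countably many subsets of $\Sigma$ of finite measure, each at a positive distance from the center.

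Thus any two points of an open ball contained in $U$ are joined by at most two admissible segments. By connectedness, any two points of $U$ are joined by finitely many. Theorem 3.5 gives the first assertion, and Proposition 2.5 gives rigidity under (H1) or (H2).

Now let $Y$ be finite dimensional. It suffices to show that $E(b)$ is a translate of $E(a)$ when $[a,b]$ is admissible. Take $A_t$ and $v_t$ as in the proof of Theorem 3.5, with $\varepsilon=0$. Since
$$|h(A_t+y,A_t)-h(A_s+y,A_s)|\le2\rho(A_s,A_t)=0,$$
the function $\omega(y)=h(A_t+y,A_t)$ does not depend on $t$. It is symmetric, subadditive and bounded above by the norm. Hence it is continuous and $\Gamma=\omega^{-1}(0)$ is a closed subgroup of $Y$. Moreover, $A_t+\Gamma=A_t$, because $A_t$ is closed.

Let $V$ be the largest linear subspace contained in $\Gamma$, and write $Y=V\oplus Z$. If $Z=\{0\}$, then $A_t=Y$ for all $t$ and we are done. Otherwise, observe that $0$ is isolated in $\Gamma\cap Z$. Indeed, if nonzero $z_k\in\Gamma\cap Z$ tend to $0$ and $z_k/\|z_k\|\to z$, then $\lfloor\lambda/\|z_k\|\rfloor z_k\to\lambda z$ for all real $\lambda$. So the unit vector $z$ lies in $V\cap Z$, which is impossible. Consequently, for some $r>0$,
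$$\mu:=\min\{\omega(z)\mid z\in Z,\ r\le\|z\|\le2r\}>0.$$
Subdividing the segment, which does not change $\omega$, we may assume that $h(A_t,A_0)\le\mu/2$ for all $t$. Replacing $v_t$ by its component in $Z$ does not affect (3.1).

Define
$$\varphi(t)=\min\{h(A_t,A_0+z)\mid z\in Z,\ \|z\|\le r\},$$
so that $\varphi(0)=0$ and $\varphi\le\mu/2$. We check (3.2) with $Q=Z$. Let $s<t$, let $z$ attain $\varphi(s)$, and let $y\in Z$ with $\|y\|\le r$. Then
$$h(A_t,A_0+z+y)\le\varphi(s)+h(A_t,A_s+y).$$
If $\|z+y\|\le r$, the left side is at least $\varphi(t)$ by definition. If $r<\|z+y\|\le2r$, it is at least
$$\omega(z+y)-h(A_t,A_0)\ge\mu/2\ge\varphi(t).$$
So (3.2) holds, and Lemma 3.4 gives $\varphi(1)=0$. The minimum is attained and the sets are closed, whence $A_1=A_0+z$ for some $z$. $\square$

Even when no continuity is assumed, the conclusions hold locally on a dense open set.

**Corollary 3.8** Let $X$ be a Banach space and suppose that $\widehat\partial F(x)\neq\emptyset$ for all $x\in U$. Then $F$ is locally $h$-Lipschitz on a dense open set $U_0\subset U$, and Theorem 3.7 applies on each component of $U_0$.

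**Proof.** Let $P_n$ be the set of $p\in U$ such that $e(E(u),E(p))\le n\|u-p\|$ for all $u\in U\cap B(p,1/n)$. These sets cover $U$. By Baire's theorem, every nonempty open subset of $U$ contains, for some $n$, an open ball $B$ of diameter less than $1/n$ in which $P_n$ is dense. For $x,u\in B$ and $p\in P_n\cap B$,
$$e(E(u),E(x))\le n\|u-p\|+e(E(p),E(x)).$$
As $p\to x$, the last term tends to $0$, since $\widehat\partial F(x)\ne\emptyset$. Thus $F$ is $h$-Lipschitz on $B$. $\square$

We show next that normality is exactly the right condition in (H1).

**Theorem 3.9** For a Banach space $Y$, the following are equivalent:

(i) $K$ is normal;

(ii) every $h$-Lipschitz map $F:\mathbb R\rightrightarrows Y$ with convex $K$-bounded values and $\operatorname{dom}\widehat\partial F=\mathbb R$ is rigid.

**Proof.** Theorem 3.7 shows that (i) implies (ii). Suppose that $K$ is not normal. By Lemma 2.4 (ii) and the open mapping theorem, $(Y,|\cdot|_K)$ is not complete. So there is a sequence $(y_n)_{n\ge0}$ with $|y_{n+1}-y_n|_K\le4^{-n}$ which has no limit for $|\cdot|_K$.

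The sets $y_n+K$ form a Cauchy sequence for $h$. The nonempty closed subsets of a complete metric space are complete for $h$ (see [1, Chapter II]), so these sets converge to a nonempty closed set $B$. This set is convex and $K$-bounded, and $B+K=B$. It is not a translate of $K$, since $B=y+K$ would give $|y_n-y|_K\to0$.

Let $\chi(s)=3s^2-2s^3$. Define $g:(0,\infty)\to Y$ by $g=y_0$ on $[1,\infty)$ and
$$g(t)=y_{n+1}+\chi(2^{n+1}t-1)(y_n-y_{n+1})\qquad(2^{-n-1}\le t\le2^{-n},\ n\ge0).$$
Then $g$ is of class $C^1$ for the original norm, and on the indicated interval $|g'(t)|_K\le3\cdot2^{-n}\le\min\{3,6t\}$.

Put $F(t)=g(t)+K$ for $t>0$ and $F(t)=B$ for $t\le0$. By Lemma 2.4 (i), $F$ is $h$-Lipschitz with constant $3$, and $h(F(t),B)\le3t^2$. Hence $g'(t)\in\widehat\partial F(t)$ for $t>0$ and $0\in\widehat\partial F(t)$ for $t\le0$. But $F(0)$ is not a translate of $F(1)$. $\square$

It remains to locate the subgradients of maps which are not rigid. Consider the set of points at which $E$ is stationary modulo translations,
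$$S_F=\{x\in U\mid\rho(E(u),E(x))=o(\|u-x\|)\text{ as }u\to x\}.$$
A set $P\subset X$ is porous at $x\in P$ if $\limsup_{z\to x}d(z,P)/\|z-x\|>0$. A $\sigma$-porous set is a countable union of sets that are porous at each of their points. Such a set is meager and, in finite dimensions, Lebesgue null. Our use of these exceptional sets follows the example of Preiss and Zajíček [11].

**Theorem 3.10** Let $F$ be locally $h$-Lipschitz.

(i) The set $\operatorname{dom}\widehat\partial F\setminus S_F$ is $\sigma$-porous.

(ii) Let $X,Y$ be finite dimensional and the values of $F$ be $K$-bounded. Then $\operatorname{dom}\widehat\partial F$ and $S_F$ differ by a null set. At almost every point $x$ of these sets, $\widehat\partial F(x)$ consists of a single operator $T$, and
$$h\big(E(u),E(x)+T(u-x)\big)=o(\|u-x\|). \tag{3.8}$$
In particular, for connected $U$, such a map is Fréchet subdifferentiable almost everywhere if and only if it is rigid.

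**Proof.** (i) For $k\ge2$ and $n\ge1$, let $P_{k,n}$ be the set of points $p$ such that $B(p,1/n)\subset U$ and, for some $T_p\in B(X,Y)$,
$$e(E(p+v),E(p)+T_pv)\le\|v\|/k\qquad(\|v\|<1/n).$$
Let $R_{k,n}$ be the set of points of $P_{k,n}$ at which $P_{k,n}$ is porous. Then $R=\bigcup_{k,n}R_{k,n}$ is $\sigma$-porous.

Take $x\in\operatorname{dom}\widehat\partial F\setminus R$, and let $L$ be a Lipschitz constant of $E$ near $x$. Fix $k$ and choose $n$ with $x\in P_{k,n}$. Then $d(z,P_{k,n})=o(\|z-x\|)$. For $u\ne x$ close enough to $x$, put $v=(u-x)/k$ and $z_i=x+iv$. There are $p_i\in P_{k,n}$ with $\|p_i-z_i\|\le\|v\|/k$ for $1\le i\le k-1$. Comparing $z_i$ with $p_i$, and $z_{i\pm1}$ with $p_i\pm v$, we get
$$e(E(z_{i\pm1}),E(z_i)\pm T_{p_i}v)\le(2L+1)\|v\|/k .$$
By Lemma 3.1, $\rho(E(u),E(x))\le(3L+1)\|u-x\|/k$. Since $k$ is arbitrary, $x\in S_F$.

(ii) We use a substitute for the Steiner point. Choose a basis $(y_j^*)$ of $Y^*$ in $K^+$. For a $K$-bounded set $A$, define $\pi(A)\in Y$ by $y_j^*(\pi(A))=\inf y_j^*(A)$ for all $j$. Then $\pi(A+y)=\pi(A)+y$, and $\|\pi(A)-\pi(B)\|\le\gamma\,h(A,B)$ for a constant $\gamma$. For every $y\in Y$,
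$$h(A,B+\pi(A)-\pi(B))\le h(A,B+y)+\|\pi(A)-\pi(B+y)\|\le(1+\gamma)h(A,B+y).$$
Thus $f=\pi\circ E$ is locally Lipschitz and
$$h\big(E(u),E(x)+f(u)-f(x)\big)\le(1+\gamma)\rho(E(u),E(x)).$$
If $x\in S_F$ and $f$ is differentiable at $x$, then (3.8) holds with $T=f'(x)$, so $T\in\widehat\partial F(x)$. For any $T'\in\widehat\partial F(x)$, the triangle inequality and Lemma 2.4 (i) give
$$d((T-T')v,K)=e(E(x)+Tv,E(x)+T'v)=o(\|v\|).$$
Hence $(T-T')v\in K$ for all $v$, and $T=T'$ since $K$ is pointed. Rademacher's theorem and (i) now prove the first two assertions. The last follows from Theorem 3.7 and the fact that $S_F=U$ for rigid $F$. $\square$

**Remark 3.11** The proofs of Lemmas 3.1 and 3.4 use only properties of $e$ that are shared by $(A,B)\mapsto e(B,A)$. Therefore Theorems 3.5, 3.7 and 3.10 hold, with the same proofs, for upper subgradients. In the setting of Theorem 3.10 (ii), it follows that $\widehat\partial F=\widehat\partial^+F$ almost everywhere.

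A single family of maps shows the role of the remaining hypotheses.

**Example 3.12** Let $Y=\mathbb R^2$ with the maximum norm and $K=\mathbb R^2_+$. Let $U\subset\mathbb R$ be an open interval and $g:U\to(0,\infty)$. Put $F(x)=g(x)\operatorname{conv}\{(1,0),(0,1)\}$, so that
$$E(x)=\{y\mid y_1\ge0,\ y_2\ge0,\ y_1+y_2\ge g(x)\}.$$
The closed $r$-neighborhood of $E(x)$ is $E(x)-(r,r)$. Hence, for $T=(\tau_1,\tau_2)$,
$$e(E(x+v),E(x)+Tv)=\max\Big\{0,\ \tau_1v,\ \tau_2v,\ \frac{g(x)+(\tau_1+\tau_2)v-g(x+v)}2\Big\}.$$
So $\widehat\partial F(x)=\{0\}$ if $0$ is a Fréchet subgradient of $g$ at $x$, and $\widehat\partial F(x)=\emptyset$ otherwise. The quantity $\inf_A(y_1+y_2)-\inf_Ay_1-\inf_Ay_2$ is translation invariant and $4$-Lipschitz in $A$ for $h$. Therefore
$$\rho(E(u),E(x))\ge|g(u)-g(x)|/4,$$
and $F$ is rigid only if $g$ is constant.

(i) For $g(x)=x$ on $(0,\infty)$, the map $F$ is upper $K$-convex, $h$-Lipschitz and compact-valued, yet $\widehat\partial F$ and $\partial F$ are empty everywhere. Since $(1/4,1/4)\in\widehat\partial_{1/4}F(x)$ for all $x$, equality occurs in (3.7) with $\varepsilon=1/4$.

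(ii) For $g=1$ on $(-\infty,0]$ and $g=2$ on $(0,\infty)$, the map $F$ is subdifferentiable everywhere. So continuity is needed in Theorem 3.7.

(iii) If $g-1$ is the Cantor function on $(0,1)$, then $F$ is $h$-continuous and subdifferentiable almost everywhere. So the Lipschitz condition in Theorem 3.7 (c) cannot be dropped.

(iv) Let $D\subset\mathbb R$ be compact, nowhere dense and of positive measure, and let $g(x)=1+\int_{-\infty}^x\mathbf 1_D$. Then $F$ is $h$-Lipschitz, $0\in\widehat\partial F(x)$ on a dense open set, and $0\in\partial F(x)$ everywhere. So convexity is needed in Theorem 3.3, and $\partial F$ cannot replace $\widehat\partial F$ in Theorem 3.7.

## 4 Minimal and ideal solutions

We now consider the minimization of $F$ on a nonempty set $M\subset U$ with respect to Kuroiwa's relation
$$A\preceq_K^lB\iff B\subset A+K.$$
We use the two solution concepts of [3, Section 4].

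**Definition 4.1** A point $\overline x\in M$ is:

(i) a local $l$-minimum for $F$ on $M$ if, for all $x\in M$ near $\overline x$, the relation $F(x)\preceq_K^lF(\overline x)$ implies $F(\overline x)\preceq_K^lF(x)$;

(ii) a local ideal minimum for $F$ on $M$ if $F(\overline x)\not\subset F(x)+(Y\setminus-K)$ for all $x\in M\setminus\{\overline x\}$ near $\overline x$.

For a function, these are local Pareto minimality and local ideal minimality in the usual sense. The next result shows that, under (H1) or (H2), the maps in Theorems 3.3 and 3.7 lead only to vector optimization problems, provided their values are $K$-closed.

**Proposition 4.2** Suppose that $F$ has $K$-bounded values and $E=f+C$. Then $\widehat\partial F=\widehat\partial f$ and, if $X$ is a Banach space, $\partial F=\partial f$. If the values are also $K$-closed, then for every $M\subset U$ the local $l$-minima for $F$ on $M$ are exactly the local Pareto minima for $f$ on $M$.

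**Proof.** Lemma 2.4 (i), applied to $C$ and to $K$, gives
$$e(E(u),E(x)+y)=d(f(u)-f(x)-y,K)=e(f(u)+K,f(x)+K+y)$$
for all $x,u\in U$ and $y\in Y$. The subdifferentials are defined through these quantities alone, so they coincide. For $K$-closed values, $F(x)\preceq_K^lF(u)$ means $e(E(u),E(x))=0$, which is equivalent to $f(u)-f(x)\in K$. $\square$

A single ideal solution determines the set $C$ as well, and so it constrains every value of $F$, even outside $M$.

**Proposition 4.3** Let $F$ have $K$-sequentially compact values and satisfy the hypotheses of the first assertion of Theorem 3.3 or of Theorem 3.7. Suppose that a non-isolated point $\overline x$ of $M$ is a local ideal minimum for $F$ on $M$. Then every value of $F$ has a least element: there is $f:U\to Y$ such that
$$f(x)\in F(x)\subset f(x)+K\qquad(x\in U).$$
Moreover, $\overline x$ is a local ideal minimum for $f$ on $M$.

**Proof.** Ideal minimality means that, for each $x\in M\setminus\{\overline x\}$ near $\overline x$, there is $a_x\in F(\overline x)$ with $F(x)\subset a_x+K$. Take such points $x_n\to\overline x$. Passing to a subsequence, we have $a_{x_n}-k_n\to a\in F(\overline x)$ for some $(k_n)\subset K$. Then
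$$e(E(\overline x),a+K)\le e(E(\overline x),E(x_n))+\|a_{x_n}-k_n-a\|\to0,$$
so $E(\overline x)=a+K$. In particular, $a$ is a minimal point of $F(\overline x)$, and (H2) holds. By Theorem 3.3 or Theorem 3.7, $F$ is rigid. Since its values are $K$-closed, there is $f:U\to Y$ with $F(x)+K=f(x)+K$ for all $x\in U$.

Write $f(x)=y+k$ with $y\in F(x)$ and $k\in K$. As $y\in f(x)+K$ and $K$ is pointed, we get $k=0$, so $f(x)\in F(x)$. Finally, $f(x)\in a_x+K\subset f(\overline x)+K$ for all $x\in M\setminus\{\overline x\}$ near $\overline x$. $\square$

**Remark 4.4** The optimality conditions in [3, Section 4] are not restricted to rigid maps. Their proof needs an operator subgradient only at the solution, and their statement involves the scalarizations $y^*\circ F$. By contrast, in the setting of Theorem 3.7, any argument that requires operator subgradients of $F$ throughout a connected open set concerns a vector function plus a fixed set, as soon as $Y$ is finite dimensional or (H1) or (H2) holds.
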